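# A sharp computational threshold for data-dependent linear dimension reduction

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many dimensions an efficient algorithm needs in order to preserve the lengths of $m$ given vectors by a linear map, up to a distortion $D$. A Gaussian matrix ignores the data and needs about $\ln m/J(D)$ rows, where $J$ is an explicit chi-square exponent. We show that looking at the data cannot save any fixed fraction of these rows, even if the vectors are promised to embed almost isometrically in dimension one. This holds for every $D>1$ unless $\mathsf{NP}\subseteq\mathsf{BPTIME}(n^{O(\log\log n)})$. For distortion $1+\varepsilon$ with $\varepsilon$ small, we obtain the threshold $4\varepsilon^{-2}\ln m$, constant included, under the weaker assumption $\mathsf{NP}\not\subseteq\mathsf{BPP}$. The first result rests on an entropy argument in a tensor power. The second rests on a deviation lower bound for sums of symmetric random vectors that may be far from Gaussian.

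## 1 Introduction

Guarantees for linear dimension reduction usually concern maps drawn before the data are seen. In learning problems the data are available, and one would like to fit the map to them. In this work we determine how much an efficient procedure can be guaranteed to gain by doing so.

Let $x_1,\dots,x_m\in\mathbb R^d$ be nonzero vectors, for instance differences of data points. The *distortion* of a linear map $A:\mathbb R^d\to\mathbb R^r$ is
$$\max_i\frac{|Ax_i|}{|x_i|}\Big/\min_i\frac{|Ax_i|}{|x_i|},$$
where $|\cdot|$ is the Euclidean norm. It is infinite if some $Ax_i$ vanishes. For $D>1$, put
$$I(t)=\frac{t-1-\ln t}{2},\qquad t_D=\frac{2\ln D}{D^2-1},\qquad J(D)=I(t_D)=I(D^2t_D).$$
Chernoff's bound gives $\mathbb P(\chi^2_r/r\notin[t_D,D^2t_D])\le2e^{-rJ(D)}$. Hence a Gaussian matrix with
$$r=\lceil\ln(4m)/J(D)\rceil\tag{1}$$
rows has distortion at most $D$ with probability at least $1/2$. This is the Johnson–Lindenstrauss lemma [17] with its constant. We have $J(1+\varepsilon)\sim\varepsilon^2/4$ as $\varepsilon\to0$, and $J(D)\sim\ln D$ as $D\to\infty$.

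The lemma is known to be optimal in two senses. Among maps drawn independently of the data, the constant $4$ cannot be improved [5]. There are also datasets for which every embedding needs order $\varepsilon^{-2}\ln m$ dimensions [19]; see [16] for very small $\varepsilon$. Neither statement concerns a dataset that does have a much smaller embedding.

Hegde, Sankaranarayanan, Yin and Baraniuk [15] formulated the search for the smallest near-isometric linear embedding as a rank minimization problem, and proposed a nuclear-norm relaxation. Grant, Hegde and Indyk [12] gave approximation guarantees for orthogonal projections without rescaling, a class that excludes Johnson–Lindenstrauss maps. This leaves the following question: when very few dimensions suffice, what is the smallest dimension that a polynomial-time algorithm can guarantee?

Hardness results are known for neighbouring problems. Matoušek and Sidiropoulos [21] treat nonlinear embeddings of general metrics in fixed dimension. Karnin et al. [18] rule out an approximation scheme for the furthest hyperplane problem, a one-dimensional relative of ours. Closest to our setting, Chawin and Haviv [7] obtain a rank gap of order $1/(\varepsilon^2\log(1/\varepsilon))$ for positive semidefinite matrix completion with entrywise error $\varepsilon$. None of these results locates the threshold.

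We show that the threshold is (1). Given nonzero rational vectors $x_1,\dots,x_m$, let $\mathrm{Gap}(D,\rho)$ be the problem of distinguishing the following cases.

- **Yes:** some linear map into $\mathbb R$ has distortion at most $1+2^{-m}$.
- **No:** no linear map with at most $\rho$ rows has distortion at most $D$.

**Theorem 1.** *Fix $\gamma\in(0,1)$ and $D>1$. Unless $\mathsf{NP}\subseteq\mathsf{BPTIME}(n^{O(\log\log n)})$, no randomized polynomial-time algorithm solves*
$$\mathrm{Gap}\Big(D,\ (1-\gamma)\frac{\ln m}{J(D)}\Big).$$
*Unless $\mathsf{NP}\subseteq\mathsf{BPTIME}(2^{\operatorname{polylog}n})$, the same holds for every $D=D(m)$ with $|\ln(D-1)|\le(\ln m)^{1-\gamma}$.*

For example, at distortion $2$ the threshold is $(8.544\ldots)\ln m$. Near isometry, we obtain the leading constant by a polynomial-time reduction.

**Theorem 2.** *For every $\gamma\in(0,1)$ there is $\varepsilon_0>0$ with the following property. Fix $q>0$ and let $\varepsilon=\varepsilon(m)\in[(\ln m)^{-q},\varepsilon_0]$. Unless $\mathsf{NP}\subseteq\mathsf{BPP}$, no randomized polynomial-time algorithm solves*
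$$\mathrm{Gap}\big(1+\varepsilon,\ (4-\gamma)\varepsilon^{-2}\ln m\big).$$

The threshold is unchanged if all pairwise distances of a point set must be preserved.

**Corollary 1.** *Fix $\gamma\in(0,1)$ and a rational $D>1$. Consider sets of $n$ points whose pairwise differences admit a linear map into $\mathbb R$ of distortion at most $1+1/n$. A Gaussian matrix with $\lceil(1+\gamma)\ln n/J(D)\rceil$ rows has distortion at most $D$ on these differences with probability $1-o(1)$. Under the first assumption of Theorem 1, no randomized polynomial-time algorithm finds such a map with at most $(1-\gamma)\ln n/J(D)$ rows on every such set.*

The proofs use three tools.

- **Random sign tests.** Guruswami, Raghavendra, Saket and Wu [14] and Briët, Regev and Saket [4] derive geometric hardness from smooth Label Cover, by forcing coefficient vectors to have small fourth moment. We need a fourth moment polynomially small in $r$, in an instance of size $e^{o(r)}$. We obtain it from a tensor power of logarithmic order. The entropy argument is related to correlation rounding [2].
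- **A drift for sums with jumps.** For Theorem 2 we spread each test over many neighbours of a Label Cover vertex, in the spirit of [11]. Its image is a sum of vectors with small variances but possibly large jumps. We bound its deviations from below with a discrete analogue of Föllmer's drift (see [20]).
- **Uniformity through VC dimension.** One sample must defeat all linear maps at once. We use Warren's bound on sign patterns [22], in the form given in [8, Corollary 1].

Section 2 gives the assumptions and the stochastic lemmas. Section 3 presents the reductions and proves the two theorems. The remaining proofs are in Section 5.

## 2 Assumptions and preliminary stochastic results

### 2.1 Assumptions

**Setting 1.** We reduce from the following two NP-hard problems.

1. *Gap-3SAT* [1]. There is a universal $\eta_0>0$ for which it is NP-hard to distinguish satisfiable 3-CNF formulas from formulas in which every assignment violates at least an $\eta_0$ fraction of the clauses.
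2. *Label Cover* [9, Corollary 1.4]. An instance is a bipartite graph with a probability distribution on its edges, an alphabet $\Sigma$, and a possibly partial map $\pi_e:\Sigma\to\Sigma$ for each edge. A labeling $\ell$ satisfies $e=(u,v)$ if $\pi_e(\ell(u))=\ell(v)$. The value is the largest probability of satisfying a random edge. For every constant $c$, it is NP-hard to distinguish value $1$ from value at most $(\ln n)^{-c}$, on instances of size $n$ with $|\Sigma|\le n$.

Both problems have perfect completeness, which we need because a single vector can ruin the distortion. Throughout, $m$ is sufficiently large, and the variables $s_\sigma$ are independent uniform signs.

### 2.2 Three stochastic bounds

The first lemma passes from distributions to a finite dataset.

**Lemma 1 (Sampling).** *Fix $\eta\in(0,1)$. Let $\mu_1,\dots,\mu_N$ be finitely supported distributions on $\mathbb R^d$, with $N,d\le m^{\eta/5}$. Draw $m$ independent vectors, at least $\lfloor m/N\rfloor$ from each $\mu_l$. With probability $1-o(1)$, the following holds for all linear maps $A$ and all $D$. If every sampled vector has $|Ax|\in[1,D]$, then*
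$$\mu_l\big(|Ax|\notin[1,D]\big)\le m^{-1+\eta}\quad\text{for all }l.$$

The second says that a sum of very small vectors with random signs concentrates no better than a Gaussian vector.

**Lemma 2 (Flat sums).** *Let $\Lambda$ exceed a universal constant, let $D>1$, and suppose $rD^2\le\Lambda$. Suppose that $a_\sigma\in\mathbb R^r$ satisfy $\sum|a_\sigma|^2\le2D^2$ and $\sum|a_\sigma|^4\le\Lambda^{-25}$. Then*
$$\mathbb P\Big(\Big|\sum s_\sigma a_\sigma\Big|\notin[1,D]\Big)\ge\Lambda^{-2}e^{-rJ(D)}.$$

The third concerns narrow windows. Its summands need only be small in variance.

**Lemma 3 (Sums with jumps).** *Let $1/\eta\ge4$ be an integer. There is $\kappa_0(\eta)>0$ such that the following holds for $0<\kappa\le\kappa_0$ and $B\ge r\ge\kappa^{-2}$. Let $X=\sum_iY_i$ be a finite sum of independent, symmetric, finitely supported vectors in $\mathbb R^r$, with*
$$\mathbb E|X|^2=1,\qquad\mathbb E|Y_i|^2\le r^{-10},\qquad\sum_i|Y_i|\le B\ \text{ surely}.$$
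*Suppose that $0\le a\le b\le2$ and*
$$\mathbb P(|X|^2\notin[a,b])\le\delta:=B^{-8/\eta}\exp\big(-(1+8\eta)\kappa^2r/4\big).$$
*Then $a\le1-(1-4\eta)\kappa$ and $b\ge1+(1-4\eta)\kappa$.*

## 3 Analysis of the reductions

Each reduction builds distributions $\mu_1,\dots,\mu_N$ on $\mathbb Q^d$, which we call *tests*. A *witness* is a vector $w\in\{0,1\}^d$ with $|\langle w,x\rangle|=1$ on the support of every test. Sampled vectors can have different lengths, so we first change coordinates.

**Lemma 4.** *Given rational $x_1,\dots,x_m$, a polynomial-time algorithm either fails or returns an invertible rational matrix $T$ with $1\le|Tx_i|\le1+2^{-m}$ for all $i$. It does not fail if some $w\in\{0,1\}^d$ has $|\langle w,x_i\rangle|=1$ for all $i$.*

> **Algorithm 1: from tests to a dataset**
>
> 1. Draw $x_1,\dots,x_m$ as in Lemma 1.
> 2. Run Lemma 4. If it fails, answer No.
> 3. Output $Tx_1,\dots,Tx_m$.

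If a witness exists, the map $y\mapsto\langle w,T^{-1}y\rangle$ shows that the output is a Yes instance.

Conversely, work on the event of Lemma 1, and suppose that the output admits a map into $\mathbb R^r$ of distortion at most $D$. Compose this map with $T$ and rescale. We get $A:\mathbb R^d\to\mathbb R^r$ with
$$\mu_l\big(|Ax|\notin[1,D']\big)\le m^{-1+\eta}\quad\text{for all }l,\qquad D'=D(1+2^{-m}).\tag{2}$$
For any test of the form $x=\sum_\sigma s_\sigma x_\sigma$, with fixed vectors $x_\sigma$, it follows that
$$\sum_\sigma|Ax_\sigma|^2\le2D'^2.\tag{3}$$
Indeed, $\mathbb E|Ax|^4\le3(\mathbb E|Ax|^2)^2$. By the Paley–Zygmund inequality, $|Ax|^2$ is at least half its mean with probability at least $1/12$.

It remains to build tests that have a witness in the satisfiable case, and for which (2) forces $r$ to be large in the other case.

### 3.1 Tensor tests

Take a formula with $n$ clauses, and write truth values as $\pm1$. Let $\Omega$ be the set of pairs $(C,\alpha)$, where $\alpha$ is an assignment to the variables of the clause $C$ that satisfies $C$. Let $W\subseteq\mathbb R^\Omega$ be the subspace defined by two conditions:

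- $\sum_\alpha w_{C,\alpha}$ does not depend on $C$;
- for each variable $y$, $\sum_\alpha\alpha(y)w_{C,\alpha}$ does not depend on the clause $C$ containing $y$.

Let $f_{C,\alpha}$ be the orthogonal projection onto $W$ of the basis vector indexed by $(C,\alpha)$. These vectors are rational. Since the projection annihilates $W^\perp$,
$$\sum_\alpha f_{C,\alpha}\ \text{ is independent of }C,\qquad\sum_\alpha\alpha(y)f_{C,\alpha}\ \text{ is independent of }C\ni y.\tag{4}$$

For a tuple of clauses $V=(C_1,\dots,C_k)$ and satisfying assignments $\sigma=(\alpha_1,\dots,\alpha_k)$, put
$$f_{V,\sigma}=f_{C_1,\alpha_1}\otimes\dots\otimes f_{C_k,\alpha_k}.$$
The test indexed by $V$ is $x=\sum_\sigma s_\sigma f_{V,\sigma}$. Thus $N,d\le(8n)^k$.

If the formula has a satisfying assignment, let $w_0\in\{0,1\}^\Omega$ indicate its restrictions to the clauses. Then $w_0\in W$. For each $V$, the inner product $\langle w_0^{\otimes k},f_{V,\sigma}\rangle$ equals $1$ for one $\sigma$ and $0$ for all others. So $w_0^{\otimes k}$ is a witness.

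In the other case, some test is flat, whatever the target dimension.

**Lemma 5.** *There is a universal $C_1$ such that the following holds for $\Lambda\ge2$ and $k\ge C_1\ln\Lambda$. Suppose that every assignment violates at least an $\eta_0$ fraction of the clauses. If a linear map $A$ satisfies $\sum_\sigma|Af_{V,\sigma}|^2\le2\Lambda$ for all $V$, then $\sum_\sigma|Af_{V,\sigma}|^4\le\Lambda^{-25}$ for some $V$.*

**Proof of Theorem 1.** Choose $\Delta\ge1$ with $1/\Delta\le D-1\le\Delta$, and set
$$\eta=\gamma/4,\qquad\Lambda=\lceil(\Delta\ln m)^5\rceil,\qquad k=\lceil C_1\ln\Lambda\rceil.$$
For fixed $D$, take $\Delta$ constant and $m=\lceil n^{K\ln\ln n}\rceil$, with $K$ a large constant. For variable $D$, take $\Delta=\exp((\ln m)^{1-\gamma})$ and $m=\lceil\exp((\ln n)^{2/\gamma})\rceil$. In both cases $(8n)^k\le m^{\eta/5}$ and $\ln\Lambda=o(\ln m)$, and Algorithm 1 runs in time polynomial in $m$.

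A satisfiable formula gives a Yes instance. Now let the formula be far from satisfiable, and suppose that (2) holds with $r\le(1-\gamma)\ln m/J(D)$. Since $J(D)\ge c\min\{1,(D-1)^2\}$ for a universal $c>0$, we have $rD'^2\le\Lambda$.

By (3) and Lemma 5, the image of one test satisfies the hypotheses of Lemma 2 at distortion $D'$. Therefore
$$\Lambda^{-2}e^{-rJ(D')}\le m^{-1+\eta},\qquad\text{so}\qquad rJ(D')\ge(1-\gamma/2)\ln m.$$

The number $J(D)$ is the smallest possible maximum of the convex function $u\mapsto I(e^u)$ over an interval of length $2\ln D$. This function has derivative at least $-1/2$. Extending an optimal interval to the left gives $J(D')\le J(D)+2^{-m}$. Hence $rJ(D')\le(1-\gamma)\ln m+o(1)$, a contradiction.

So, with probability $1-o(1)$, Algorithm 1 answers No or outputs a No instance. A polynomial-time algorithm for the gap problem would then decide Gap-3SAT in randomized time polynomial in $m$. ∎

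### 3.2 Star tests

Take a Label Cover instance. Use one basis vector $\mathbf e_{u,\sigma}$ for each left vertex $u$ and label $\sigma$. There are two kinds of tests.

- At a left vertex $u$, output $\sum_\sigma s_\sigma\mathbf e_{u,\sigma}$.
- At a right vertex $v$, draw an edge $e_\tau=(u_\tau,v)$ for each label $\tau$, independently, from the edge distribution conditioned on $v$. Output
$$\sum_\tau\ \sum_{\sigma\in\pi_{e_\tau}^{-1}(\tau)}s_{\tau,\sigma}\,\mathbf e_{u_\tau,\sigma}.\tag{5}$$

The indicator of a labeling $\ell$ that satisfies every edge is a witness. In (5) it selects exactly one term, the one with $\tau=\ell(v)$ and $\sigma=\ell(u_\tau)$.

**Proof of Theorem 2.** Choose $\eta\le\gamma/200$ with $1/\eta$ an integer. Set $\varepsilon_0=\min\{\kappa_0(\eta)/2,1/10\}$ and $\kappa=(1+6\eta)\varepsilon$. Use Label Cover with $c=20q+11$. Let $L=n^{O(1)}$, with $L\ge n$, bound $N$, $d$ and $|\Sigma|$. Take $m=L^{24/\eta^2}$. The reduction runs in polynomial time, and value $1$ gives a Yes instance.

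Suppose that the value is at most $(\ln n)^{-c}$ and that (2) holds with $D=1+\varepsilon$ and $r\le(4-\gamma)\varepsilon^{-2}\ln m$. Adding zero rows, we may take $r=\lfloor(4-\gamma)\varepsilon^{-2}\ln m\rfloor$.

Write the image of (5) under $A$ as $X=\sum_\tau Y_\tau$. Its summands are independent and symmetric. By (3), $\sum_\sigma|A\mathbf e_{u,\sigma}|^2\le4$. We can therefore label each $u$ at random, choosing $\sigma$ with probability at least $|A\mathbf e_{u,\sigma}|^2/4$. If $v$ is labeled $\tau$, a random edge at $v$ is satisfied with probability at least $\mathbb E|Y_\tau|^2/4$. Hence, at some $v$,
$$\max_\tau\mathbb E|Y_\tau|^2\le4(\ln n)^{-c}\le r^{-10}/2.$$

Fix this $v$. By (2), $\nu:=\mathbb E|X|^2\ge1-o(1)$. Also $\sum_\tau|Y_\tau|\le2L^2$. We apply Lemma 3 to $X/\sqrt\nu$, with $B=L^3$, $a=1/\nu$ and $b=D'^2/\nu\le2$. Its probability hypothesis follows from (2), because $B^{8/\eta}=m^\eta$ and
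$$(1+8\eta)\kappa^2r/4\le(1+8\eta)(1+6\eta)^2(1-\gamma/4)\ln m\le(1-2\eta)\ln m.$$
Since $(1-4\eta)\kappa\ge(1+\eta)\varepsilon$, the lemma gives
$$D'^2=\frac ba\ge\frac{1+(1+\eta)\varepsilon}{1-(1+\eta)\varepsilon}\ge\big(1+(1+\eta)\varepsilon\big)^2.$$
This contradicts $D'=(1+\varepsilon)(1+2^{-m})$. We conclude as for Theorem 1. ∎

## 4 Conclusion

Under the stated assumptions, the best dimension that an efficient algorithm can guarantee is, to first order, that of a Gaussian matrix. This is true at every fixed distortion, and it remains true when one dimension suffices.

Our results have three limitations. They concern linear maps and worst-case data. They do not reach $\varepsilon=m^{-\Omega(1)}$. Finally, the exact threshold at a fixed distortion uses a slightly superpolynomial reduction, as did Feige's threshold for set cover [10].

A version of Lemma 3 with the exponent $I$ for all deviations would remove the last limitation. We do not know whether such a version holds.

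## 5 Proofs

### 5.1 Stochastic proofs

**Proof of Lemma 1.** Replacing $A$ by $(A^\top A)^{1/2}$, we may assume that $A$ is $d\times d$. The expression $|Ax|^2-1$ is a polynomial of degree two in the entries of $A$. Sets defined by the sign of a polynomial of degree $\nu$ in $p$ parameters have VC dimension at most $2p\log_2(4e\nu)$ ([22]; [8, Corollary 1]). So the classes $\{x:|Ax|<1\}$ and $\{x:|Ax|>1\}$ have VC dimension $O(d^2)$. By scaling, the second contains all the sets $\{x:|Ax|>D\}$.

For a class of VC dimension $v$, a sample of size $O(\delta^{-1}(v\ln(1/\delta)+\ln(1/\beta)))$ meets every set of measure at least $\delta$, with probability at least $1-\beta$ [3]. Take $\delta=m^{-1+\eta}/2$ and $\beta=1/m$. The required size is $O(m^{1-3\eta/5}\ln m)$, which is less than $\lfloor m/N\rfloor$. A union bound over the tests and the two classes finishes the proof. ∎

**Proof of Lemma 2.** Let $X=\sum s_\sigma a_\sigma$, and let $g$ be an independent standard Gaussian vector. We use the bound $\mathbb P(|g|^2>u)\le2^{r/2}e^{-u/4}$. Put
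$$\lambda=\Lambda^{-4},\qquad C=\sum a_\sigma a_\sigma^\top+\lambda\,\mathrm{Id},$$
so that $\|C\|\le3\Lambda$ and $\|C^{-1}\|\le\Lambda^4$. Let $f$ be the density of $X+\sqrt\lambda g$, and let $\varphi$ be that of $C^{1/2}g$.

We first show that $f(x)\ge\varphi(x)/2$ for $|x|\le\Lambda^2$. Set $\theta=C^{-1}x$, so $|\theta|\le\Lambda^6$. Fourier inversion of $e^{\langle\theta,\cdot\rangle}f$ gives
$$f(x)=(2\pi)^{-r}\int_{\mathbb R^r}e^{-z^\top x+\lambda z^\top z/2}\prod_\sigma\cosh(z^\top a_\sigma)\,dt,\qquad z=\theta+\mathrm it.$$
For $|t|\le\Lambda^6$ we have $\sum|z^\top a_\sigma|^4\le16/\Lambda$. Since $\ln\cosh w=w^2/2+O(|w|^4)$ near zero, the integrand there equals
$$e^{-x^\top C^{-1}x/2}\,e^{-t^\top Ct/2}\,(1+O(1/\Lambda)).$$
For every $t$, its modulus is at most $e^{-x^\top C^{-1}x/2}e^{-\lambda|t|^2/2}$, because $|\cosh w|\le e^{(\operatorname{Re}w)^2/2}$. Moreover,
$$\frac{\int_{|t|>\Lambda^6}e^{-\lambda|t|^2/2}\,dt}{\int e^{-t^\top Ct/2}\,dt}\le(6\Lambda^5)^{r/2}e^{-\Lambda^8/4}=O(1/\Lambda).$$
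Hence $f(x)=(1+O(1/\Lambda))\varphi(x)$, which proves the claim.

Let $p=\mathbb P(|X|\notin[1,D])$ and $\zeta=1/\Lambda$. The events $\sqrt\lambda|g|>\zeta$ and $|C^{1/2}g|>\Lambda^2$ each have probability at most $e^{-\Lambda}$. Therefore
$$\mathbb P\big(|C^{1/2}g|\notin[1-\zeta,D+\zeta]\big)\le2p+3e^{-\Lambda}.\tag{6}$$

Condition on the direction of $g$. The variable $u=\ln(|g|^2/r)$ is independent of this direction. It has density $c_re^{-rI(e^u)}$, where
$$c_r=(r/2e)^{r/2}/\Gamma(r/2)\ge1/5$$
by Stirling's formula. The condition $|C^{1/2}g|\in[1-\zeta,D+\zeta]$ confines $u$ to an interval of length at most $2\ln D+6\zeta$. That interval misses a subset of length at least $2\zeta$ of
$$[\ln t_D-4\zeta,\ \ln(D^2t_D)+4\zeta].$$
On the latter interval, $rI(e^u)\le rJ(D)+4\zeta rD^2\le rJ(D)+4$. So the left side of (6) is at least $(2\zeta/5)e^{-rJ(D)-4}$. Since $rJ(D)\le rD^2/2\le\Lambda/2$, the lemma follows for large $\Lambda$. ∎

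**Proof of Lemma 3.** For each $\beta\in\{\kappa,-\kappa\}$, we construct a measure $Q$ that moves the mean of $|X|^2$ by about $\beta$, while events of probability $2\delta$ stay negligible. Asymptotic notation refers to $\kappa\to0$, with constants depending only on $\eta$. Note that $1/r\le\kappa^2$.

*Construction.* Split each summand into a small part and a large part:
$$U_i=Y_i\mathbf 1\{|Y_i|^2\le1/(\eta r)\},\qquad V_i=Y_i-U_i.$$
Then $p_i:=\mathbb P(V_i\ne0)\le\eta r\,\mathbb E|Y_i|^2$. Put
$$\Gamma_i=\mathbb EU_iU_i^\top,\qquad\Gamma=\sum_i\Gamma_i,\qquad t=\operatorname{tr}\Gamma\le1,\qquad H=\Big(\Gamma+\frac\eta r\mathrm{Id}\Big)^{-1}.$$
Write $|y|_H^2=y^\top Hy$. We have $|U_i|_H\le1/\eta$ and $0\preceq\Gamma H\preceq\mathrm{Id}$.

Split the indices into $M=1/\eta$ blocks $\mathcal B_j$, and let $\Gamma^{(j)}=\sum_{i\in\mathcal B_j}\Gamma_i$. For a uniformly random split,
$$\mathbb E\sum_j\|\Gamma^{(j)}-\eta\Gamma\|_F^2\le\sum_i\|\Gamma_i\|_F^2\le r^{-10}.$$
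Fix a split with $\|\Gamma^{(j)}-\eta\Gamma\|_F\le r^{-5}$ for all $j$, and order the indices block by block. Let $S_j$ be the sum of the $U_i$ in the first $j$ blocks. Define
$$G_j=\{|S_j|_H^2\le(j+1)\eta r\},\qquad\theta_j=\beta\,\mathbf 1_{G_{j-1}}HS_{j-1}.$$
Since $\theta_j^\top H^{-1}\theta_j\le\kappa^2j\eta r$, we have
$$|\theta_j|\le r,\qquad\theta_j^\top\Gamma^{(j)}\theta_j\le\kappa^2\eta^2jr+r^{-3}.\tag{7}$$

For $i\in\mathcal B_j$, let $\mathbb E_i$ integrate over $Y_i$ alone, and set
$$z_i=\langle\theta_j,U_i\rangle,\qquad\rho_i=z_i+\sqrt{1+z_i^2}+\beta\mathbf 1\{V_i\ne0\},\qquad Z_i=\mathbb E_i\rho_i.$$
Then $\rho_i>0$ and $|z_i|\le\kappa\sqrt r/\eta$. By symmetry $\mathbb E_iz_i=0$, so
$$|Z_i-1|\le\tfrac12\mathbb E_iz_i^2+\kappa p_i\le r^2\,\mathbb E|Y_i|^2\le r^{-8}.\tag{8}$$
Let $Q$ have density $F=\prod_i\rho_i/Z_i$. Under $Q$, given the earlier blocks, the variables in a block are independent, with densities $\rho_i/Z_i$. We write $\tilde{\mathbb E}$ for this conditional expectation.

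*Step 1: rare events stay rare.* Put $\alpha=1+\eta\le5/4$. For real $u$,
$$\cosh(\alpha u)-\alpha\cosh u+\alpha-1\le\tfrac12\alpha\eta\sinh^2u.\tag{9}$$
To check this, compare the coefficients of $u^{2l}/(2l)!$ for $l\ge1$. They are $\alpha\eta(1+\alpha+\dots+\alpha^{2l-2})$ and $\alpha\eta4^{l-1}$. The sum in parentheses is at most $(1+\alpha+\alpha^2)^{l-1}\le4^{l-1}$.

When $V_i=0$, write $z_i=\sinh u$, so that $\rho_i=e^u$. Average over the two signs of $Y_i$ and apply (9). When $V_i\ne0$, we have $\rho_i=1+\beta$ and apply Taylor's formula. This gives
$$\mathbb E_i[\rho_i^\alpha-1-\alpha(\rho_i-1)]\le\tfrac12\alpha\eta\,(\mathbb E_iz_i^2+2\kappa^2p_i).$$
Using $\ln x\le x-1$ and $\ln Z_i\ge(Z_i-1)-(Z_i-1)^2$, we get
$$\ln\mathbb E_i(\rho_i/Z_i)^\alpha\le\tfrac12\alpha\eta\,(\theta_j^\top\Gamma_i\theta_j+2\kappa^2p_i)+\alpha(Z_i-1)^2.$$
By (7) and (8), the sum of the right side over a block has a deterministic bound. Integrating the blocks from last to first gives
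$$\ln\mathbb EF^\alpha\le\tfrac12\alpha\eta\kappa^2r\Big(\frac{1+\eta}2+2\eta\Big)+o(1)\le\eta\Big(\frac{(1+8\eta)\kappa^2r}4+1\Big).$$
By Hölder's inequality, every event $E$ with $\mathbb P(E)\le2\delta$ therefore has
$$Q(E)\le(2eB^{-8/\eta})^{\eta/\alpha}\le B^{-4}.$$
As $|X|\le B$ and $B^{-2}\le\kappa^4$, it follows that
$$a-o(\kappa)\le\mathbb E_Q|X|^2\le b+o(\kappa).\tag{10}$$
By symmetry, $2S_j-X$ has the same law as $X$ under $\mathbb P$. Hence $\mathbb P(|S_j|^2>2)\le2\delta$, and
$$\mathbb E_Q\big[|S_j|^2\,\mathbf 1\{|S_j|^2>2\}\big]\le B^{-2}.\tag{11}$$
In particular, $\mathbb E_Q|S_j|^2\le3$.

*Step 2: conditional moments.* For $i\in\mathcal B_j$, symmetry gives
$$\tilde{\mathbb E}U_i=\Gamma_i\theta_j/Z_i,\qquad\tilde{\mathbb E}U_iU_i^\top=\mathbb E_i\Big[\sqrt{1+z_i^2}\,U_iU_i^\top\Big]\Big/Z_i.$$
Use $1\le\sqrt{1+z^2}\le1+z^2/2$, the bounds on $|U_i|$ and $|U_i|_H$, and (7)–(8). With all sums over $\mathcal B_j$, we obtain
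$$d_j:=\sum\tilde{\mathbb E}U_i=\eta\beta\,\mathbf 1_{G_{j-1}}\Gamma HS_{j-1}+O(r^{-4}),\qquad\sum|\tilde{\mathbb E}U_i|^2=O(r^{-8}),\tag{12}$$
$$\sum\tilde{\mathbb E}|U_i|^2=\eta t+O(\kappa^2),\qquad\sum\tilde{\mathbb E}|U_i|_H^2\le(\eta+o(1))r.\tag{13}$$
The error bounds are deterministic.

*Step 3: $Q(G_j)=1-o(1)$.* The vectors $\xi_i=U_i-\tilde{\mathbb E}U_i$ are martingale differences under $Q$. With $i$ ranging over the first $j$ blocks,
$$S_j=\sum_{l\le j}d_l+\sum_i\xi_i,\qquad\Big|\sum_i\xi_i\Big|_H^2=\sum_i|\xi_i|_H^2+2\sum_{i'<i}\xi_{i'}^\top H\xi_i.$$
By (12), $|d_l|_H=o(\sqrt r)$.

The terms $|\xi_i|_H^2$ are at most $4/\eta^2$. By (13), their conditional means add up to at most $(j\eta+o(1))r$. Their compensated sum therefore has variance $O(r)$.

The conditional covariance of $\xi_i$ is at most $\bar\rho\,\Gamma_i$, where $\bar\rho=2(1+\kappa\sqrt r/\eta)=o(\sqrt r)$. By orthogonality of martingale differences,
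$$\mathbb E_Q\Big(\sum_{i'<i}\xi_{i'}^\top H\xi_i\Big)^2\le\bar\rho^{\,2}\operatorname{tr}\big((H\Gamma)^2\big)\le\bar\rho^{\,2}r=o(r^2).$$
Chebyshev's inequality now gives $|S_j|_H^2\le(j\eta+o(1))r$ with $Q$-probability $1-o(1)$.

*Step 4: the shift of the mean.* Put $R_j=\mathbb E_Q[\mathbf 1_{G_j}S_j^\top\Gamma HS_j]\in[0,3]$. By (11)–(13),
$$\mathbb E_Q|S_j|^2-\mathbb E_Q|S_{j-1}|^2=\eta t+2\eta\beta R_{j-1}+O(\kappa^2).\tag{14}$$
In particular, $\mathbb E_Q|S_j|^2=j\eta t+o(1)$. For $j<M$, on $G_j$,
$$S_j^\top\Gamma HS_j=|S_j|^2-(\eta/r)|S_j|_H^2\ge|S_j|^2-\eta.$$
Step 3 and (11) then give $R_j\ge j\eta t-\eta-o(1)$. Summing (14), we find
$$\mathbb E_Q|S_M|^2=t+\beta R+O(\kappa^2),\qquad R=2\eta\sum_{j=0}^{M-1}R_j\ge t-3\eta-o(1).$$

The measure $Q$ is invariant under changing the sign of any single $V_i$. All cross terms involving the $V_i$ thus vanish, and
$$\mathbb E_Q|X|^2=\mathbb E_Q|S_M|^2+(1+\beta)(1-t)+O(r^{-8})=1+\beta(R+1-t)+O(\kappa^2).$$
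Here $R+1-t\ge1-3\eta-o(1)$. Taking $\beta=\kappa$ and $\beta=-\kappa$ in (10) proves the two bounds. ∎

### 5.2 Algorithmic proofs

**Proof of Lemma 4.** Let $\zeta=2^{-m}$ and $\lambda=\zeta/(3+3\max_i|x_i|^2)$. Consider the convex set of symmetric matrices $M$ with
$$\lambda\,\mathrm{Id}\preceq M\preceq(d+1)\mathrm{Id},\qquad1\le x_i^\top Mx_i\le1+\zeta\quad\text{for all }i.$$
It has an exact polynomial-time separation oracle. If $w$ exists, it contains the Frobenius ball of radius $\lambda$ around $ww^\top+2\lambda\,\mathrm{Id}$. The ellipsoid method [13] then finds a rational point of the set in time polynomial in the input length and $\ln(1/\lambda)$. We fail if it finds none within this time.

Otherwise, factor $M=L^\top\operatorname{diag}(c_l)L$ over the rationals. Choose rational $b_l$ with $c_l\le b_l^2\le(1+\zeta)c_l$, and return $T=\operatorname{diag}(b_l)L$. Then $1\le|Tx_i|^2\le(1+\zeta)^2$. ∎

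**Proof of Lemma 5.** Let $K=4\cdot224^4$ and $C_1=30K/\eta_0$. Suppose that $\Phi_V:=\sum_\sigma|Af_{V,\sigma}|^4>\Lambda^{-25}$ for every $V$. We construct an assignment that violates less than an $\eta_0$ fraction of the clauses.

Give $\sigma=(\alpha_1,\dots,\alpha_k)$ the law $p_V(\sigma)=|Af_{V,\sigma}|^4/\Phi_V$. By Jensen's inequality, its Shannon entropy satisfies
$$\operatorname{Ent}(\sigma)\le2\ln\sum_\sigma\sqrt{p_V(\sigma)}\le2\ln(2\Lambda^{13.5})\le29\ln\Lambda.$$
Conditioning reduces entropy, so the chain rule gives $\sum_j\operatorname{Ent}(\alpha_j\mid\alpha_{-j})\le29\ln\Lambda$. By averaging, we can fix a position $j$ and the clauses in all other positions so that
$$\mathbb E_C\operatorname{Ent}(\alpha_j\mid\alpha_{-j})\le h:=29\ln\Lambda/k<\eta_0/K.\tag{15}$$
Here $C$ is a uniform clause placed in position $j$.

Write $\omega=\alpha_{-j}$, and abbreviate $Af_{V,\sigma}$ to $a_{C,\omega,\alpha}$ and $\Phi_V$ to $\Phi_C$. For each pair $(C,\omega)$ there are at most eight vectors $a_{C,\omega,\alpha}$. Let $M_1\ge M_2$ be their two largest norms, with $M_2=0$ if there is only one vector. Put
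$$e_C=1-\sum_\omega M_1^4/\Phi_C.$$
The entropy of a distribution is at least one minus its largest probability. So (15) gives $\mathbb E_Ce_C\le h$. We also have $\sum_\omega M_2^4\le e_C\Phi_C$.

By (4), the vectors
$$b_\omega=\sum_\alpha a_{C,\omega,\alpha},\qquad b_{\omega,y}=\sum_\alpha\alpha(y)\,a_{C,\omega,\alpha}\quad(y\in C)$$
do not depend on $C$. Each $\omega$ therefore defines an assignment to the whole formula,
$$z_\omega(y)=\operatorname{sign}\langle b_{\omega,y},b_\omega\rangle,$$
with ties broken arbitrarily.

Call $(C,\omega)$ *dominated* if $M_1>28M_2$. In that case, let $\alpha^*$ attain $M_1$. The vectors $b_\omega$ and $\alpha^*(y)b_{\omega,y}$ both lie within $M_1/4$ of $a_{C,\omega,\alpha^*}$. Their inner product is thus positive, so $z_\omega$ agrees with $\alpha^*$ and satisfies $C$. Also $|b_\omega|\ge3M_1/4$. If the pair is not dominated, then $|b_\omega|\le8M_1\le224M_2$.

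For every clause with $e_C<1/K$, these bounds give
$$\sum_\omega|b_\omega|^4\ge(3/4)^4(1-e_C-28^4e_C)\Phi_C\ge\Phi_C/4,$$
$$\sum_{\omega:\,(C,\omega)\text{ not dominated}}|b_\omega|^4\le224^4e_C\Phi_C.$$
Such a clause exists, since $h<1/K$. We can therefore draw $\omega$ with probability proportional to $|b_\omega|^4$, and this law does not depend on $C$.

If $e_C<1/K$, the two displays show that $z_\omega$ violates $C$ with probability at most $Ke_C$. For the other clauses this bound is trivial. The expected fraction of violated clauses is at most $Kh<\eta_0$, a contradiction. ∎

**Proof of Corollary 1.** For the lower bound, take the output $y_1,\dots,y_m$ of the reduction in Theorem 1, run with $\gamma/2$. Form the $n=2m$ points $(0,i2^m)$ and $(y_i,i2^m)$ in $\mathbb R^{d+1}$. If a witness $w$ exists, the map $(y,t)\mapsto\langle w,T^{-1}y\rangle+t$ has distortion $1+O(2^{-m})$ on all differences. Conversely, the differences include every $(y_i,0)$. The distortion of a proposed map can be checked, so an algorithm as in the statement would distinguish the two cases.

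For the upper bound, apply the well-separated pair decomposition [6] to the image of the points in $\mathbb R$, with separation $\ln n$. It covers all pairs by $O(n\ln n)$ products of two sets, each of diameter at most $1/\ln n$ times the distance between the two. Choose one pair from each product. The map into $\mathbb R$ has bounded distortion, so every normalized difference of the original points is within $O(1/\ln n)$ of a chosen one, up to sign.

Pick $D_0\in(1,D)$ with $(1+\gamma)J(D_0)>J(D)$, and let $A$ have independent $\mathcal N(0,1/r)$ entries. By Chernoff's bound, two things hold with probability $1-o(1)$. The squared lengths of the images of the chosen unit vectors lie in $[t_{D_0},D_0^2t_{D_0}]$. Each of the at most $n^2$ approximation errors is stretched by at most a constant factor. The distortion is then at most $D_0+O(1/\ln n)\le D$. ∎
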